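# The Average-Load Optimality Gap of Optimized Decentralized Coded Caching with Zero Padding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. proposed optimizing the caching probabilities of decentralized coded caching with zero-padded delivery, but gave no guarantee relative to the information-theoretic optimum. In this paper, we determine how large the ratio of the two average loads can be. We consider long files and $K$ known active users with at most $T$ different cache sizes, who make independent requests from a common, arbitrary popularity. The optimum allows coded placement, and the zero-padded scheme sends a file cached by nobody only once. First, for files of equal size, we show that the largest ratio is $\Theta(\min\{T,\ln K/\ln\ln K\})$. Next, for files of arbitrary sizes, we show that it is $(2+o(1))\ln K$ for every $T\ge2$, twice its value for $T=1$. The lower bounds come from explicit instances. The upper bounds come from a converse that we convert into a caching parameter. Finally, we show that the low-complexity solution of Wang et al. can be worse than their own global optimum by a factor $\Theta(K)$, unless its smoothing parameter is exponential in $K$.

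## I. Introduction

In coded caching [1], a server fills the caches of its users and later serves their requests by coded multicasting over a shared link. In the decentralized scheme of [2], each user stores randomly chosen bits, and the server sends one XOR for each set of users. When file sizes, cache sizes and popularities are uniform, this scheme is within a constant factor of optimal. Its redundant messages under repeated requests are removed in [3].

In a nonuniform system, the subfiles in one XOR have different lengths and are usually padded with zeros. Constant-factor results are known when a single parameter is nonuniform. In [4], a factor of 12 is obtained for the worst-case load with arbitrary cache sizes and at least as many files as users. In [5], a constant factor, up to an additive term, is obtained for the average load with arbitrary popularity. For the worst-case load with arbitrary file sizes, a logarithmic gap is obtained in [6] and reduced to a constant in [7] under a restriction on the cache size.

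Wang et al. [8] let all three parameters vary and optimize the fraction of each file stored by each type of user. They compute a stationary point and a smoothed approximate solution, derive converse bounds, and compare these numerically. Deng and Dong [9] study a similar optimization for equal caches, with redundant messages removed. They prove optimality among decentralized schemes in special cases and report small numerical gaps otherwise. Neither work bounds the ratio to the optimal average load in general.

In this paper, we determine the largest value of this ratio. Our contributions are as follows.

- For files of equal size, the ratio is $\Theta(\min\{T,\ln K/\ln\ln K\})$. Thus, the constant-factor guarantees of [4] and [5] have no common extension for this class of schemes, even with a globally optimal caching parameter.
- For files of arbitrary sizes, the ratio is $(\min\{T,2\}+o(1))\ln K$. One user with a different cache size doubles the leading term, and further cache sizes do not increase it.
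- For the smoothed problem in [8], we give an instance on which every minimizer loses a factor $K/16$, unless the smoothing parameter is exponentially large. The loss never exceeds $K$.

## II. Problem Setting

A server holds independent uniform files $W_1,\dots,W_N$, where $W_n$ has $V_nF$ bits and $V_n>0$. It is connected by an error-free shared link to $K\ge16$ users, all of whom are known to be active. User $k$ has a cache of $M_kF$ bits. Users with the same cache size form a *type*, and there are at most $T$ types. The requests $\mathbf d=(d_1,\dots,d_K)$ are independent, with $\Pr[d_k=n]=p_n>0$. All loads are normalized by $F$, and $F\to\infty$.

A general scheme chooses arbitrary cache contents $Z_k$ before the requests and a message $Y_{\mathbf d}$ after them. User $k$ must recover $W_{d_k}$ from $(Z_k,Y_{\mathbf d},\mathbf d)$ with vanishing error probability. Let $R^*$ be the infimum of the average load over all such schemes. We write $x^+=\max\{x,0\}$ and
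$$\beta\triangleq\min\{T,\ \ln K/\ln\ln K\}.$$
Implied constants are absolute, except that those in $O_\eta(\cdot)$ may depend on $\eta$.

## III. Zero-Padded Decentralized Coded Caching

In this section, we recall the schemes of [8] and give two tools for analyzing them.

User $k$ independently stores a random fraction $q_{k,n}$ of file $n$, where
$$0\le q_{k,n}\le1,\qquad \sum_n q_{k,n}V_n\le M_k. \tag{1}$$
The part of file $n$ stored by exactly the users in $\mathcal S$ has size
$$w_n(\mathcal S)=V_n\prod_{k\in\mathcal S}q_{k,n}\prod_{k\notin\mathcal S}(1-q_{k,n}).$$
For every nonempty $\mathcal S$, the server sends the zero-padded XOR, over $k\in\mathcal S$, of the part of $W_{d_k}$ stored by exactly $\mathcal S\setminus\{k\}$. The average load is
$$D_0(\mathbf q)=\mathbb E\sum_{\mathcal S\ne\emptyset}\ \max_{k\in\mathcal S}w_{d_k}(\mathcal S\setminus\{k\}). \tag{2}$$
We will often use
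$$\sum_{\mathcal S\ni k}w_n(\mathcal S\setminus\{k\})=(1-q_{k,n})V_n. \tag{3}$$
In particular, the load for $\mathbf d$ is at least $\max_k(1-q_{k,d_k})V_{d_k}$.

With one file and empty caches, (2) sends the same file $K$ times. To exclude this trivial loss, we send a requested file that nobody stores only once, and denote the resulting average load by $D(\mathbf q)$. The two rules agree on distinct requests, so
$$0\le D_0(\mathbf q)-D(\mathbf q)\le K^3\max_np_n\max_nV_n. \tag{4}$$

To bound $D(\mathbf q)$, we mark disjoint sets of files of three kinds. Some files may remain unmarked.

- A set $\mathcal A$ consists of files that nobody stores.
- A set $\mathcal H$, with a parameter $\Delta\ge0$, consists of files with $V_n\ge K\Delta$ and $q_{k,n}=1-\Delta/V_n$ for all $k$.
- A *bundle* $\mathcal G$, with a parameter $\epsilon_{\mathcal G}\in[0,1)$, is a set of files on which $q_{k,n}$ depends only on $k$. There may be many bundles.

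A pair $(k,n)$ is *covered* if $n\in\mathcal A\cup\mathcal H$, or if $n$ lies in a bundle $\mathcal G$ and $q_{k,n}=1-\epsilon_{\mathcal G}$.

**Lemma 1 (Load Bound).**
$$D(\mathbf q)\le\sum_{n\in\mathcal A}V_n+3\Delta+\sum_{\mathcal G}\frac{\epsilon_{\mathcal G}}{1-\epsilon_{\mathcal G}}\max_{n\in\mathcal G}V_n+\sum_{(k,n)\text{ uncovered}}p_n(1-q_{k,n})V_n. \tag{5}$$

The second tool is a standard threshold estimate, familiar from prophet inequalities [10].

**Lemma 2 (Excess over a Threshold).** Let $X_1,\dots,X_m\ge0$ be independent, $\eta>0$ and $\tau\ge(1+\eta)\mathbb E\max_kX_k$. Then $\sum_k\mathbb E(X_k-\tau)^+\le\tau/\eta$.

*Proof:* Both lemmas are proved in Appendix A. ∎

## IV. Optimality Gap of the Average Load

In this section, we state the main results and prove their lower bounds.

### A. Problem Formulation and Main Results

As in [8], call $\mathbf q$ *feasible* if it satisfies (1) and users of the same type use the same fractions. Let $D^*$ be the infimum of $D(\mathbf q)$ over feasible $\mathbf q$. Define
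$$\Gamma(K,T)\triangleq\sup D^*/R^*,$$
where the supremum is over all instances with $K$ users, at most $T$ types and $R^*>0$. Let $\Gamma_{\rm eq}(K,T)$ be the same supremum over instances whose files have equal size.

**Theorem 1 (Equal File Sizes).** For all $K\ge16$ and $T\ge1$,
$$\Gamma_{\rm eq}(K,T)=\Theta\left(\min\left\{T,\frac{\ln K}{\ln\ln K}\right\}\right).$$

**Theorem 2 (Arbitrary File Sizes).** As $K\to\infty$, uniformly in $T\ge1$,
$$\Gamma(K,T)=\big(\min\{T,2\}+o(1)\big)\ln K.$$

The lower bounds hold even if users of the same type may use different fractions. Both theorems also hold for any valid delivery rule that sends no more than ours and sends all messages in (2) when the requests are distinct. This includes the removal of redundant messages in [3], [9].

### B. Lower Bounds

Subfiles are combined in (2) only if they have the same caching pattern at all other users, including users who gain nothing from the message. A few users with small caches can therefore divide the library into parts that must be delivered separately to everyone else. The next lemma measures this effect.

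Designate a set $\mathcal U$ of $K_0$ users as *strong* and the others as *weak*. Partition the files into levels $1,\dots,J$. Suppose that, in each level and for each $x\ge0$, the files of size at most $x$ have total size at most $\kappa x$.

Let $\mathcal F_1,\dots,\mathcal F_J$ be pairwise disjoint families of sets of weak users, and let $0<\eta\le1/10$. A file of level $j$ is *regular* if the set of weak users storing a given bit of it lies in $\mathcal F_j$ with probability at least $1-\eta$.

**Lemma 3 (Memory Saved by the Strong Users).** Let $N_{\rm irr}$ be the number of irregular files, $p_{\min}=\min_np_n$ and $\bar\epsilon_n=K_0^{-1}\sum_{k\in\mathcal U}(1-q_{k,n})$. Then
$$\sum_n\bar\epsilon_nV_n\le\left(\frac{\kappa}{1-5\eta}+2N_{\rm irr}+\frac{2}{\eta^2p_{\min}K_0}\right)D_0(\mathbf q)+\frac{\sum_nV_n}{\eta^3K_0}. \tag{6}$$

*Proof:* See Appendix B. ∎

In both examples below, each level contains $N_0$ equally popular files, and $P_j$ is the total popularity of level $j$.

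**Example 1.** Let $J\ge20$, $\rho=J^6$ and $K\ge\rho^J$. All files have size 1, and $P_j$ is proportional to $\rho^{1-j}$. For $1\le j<J$, there are $\rho^{j-1}$ weak users with cache size $jN_0$. The remaining users are strong, with cache size $(1-J^{-5})JN_0$.

**Example 2.** Let $K$ be large, $\ell=\ln K$, $\Lambda=\ell-10\ln\ell$, $N_0\ge\ell^2$ and $J\in\{1,2\}$. Each level has file sizes $\ell^4e^{i\Lambda/N_0}$, $1\le i\le N_0$. Strong users have cache size $\sum_nV_n-JN_0$. If $J=1$, all users are strong. If $J=2$, then $P_2=\ell^4/K$, and there is one weak user, whose cache size is the total size of level 1.

**Lemma 4 (Loads in the Examples).** For every $\mathbf q$ satisfying (1):

(a) in Example 1, $R^*\le4J^{-5}$ and $D_0(\mathbf q)\ge J^{-4}/3$;

(b) in Example 2, $R^*\le1+O(\ell^{-2})$ and $D_0(\mathbf q)\ge J\Lambda-O(1)$.

*Proof:* See Appendix C. ∎

*Proof of the lower bounds in Theorems 1 and 2:* Each example has $J$ types. As $N_0\to\infty$, (4) transfers the bounds on $D_0$ to $D$. For Theorem 1, take the largest $J\le T$ with $J^{6J}\le K$, so that $J=\Theta(\beta)$. If $J\ge20$, Lemma 4(a) gives $\Gamma_{\rm eq}\ge J/12$. Otherwise, $\Gamma_{\rm eq}\ge1$ suffices. For Theorem 2, use Lemma 4(b) with $J=\min\{T,2\}$. ∎

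## V. Converse Bound and Matching Caching Parameter

In this section, we prove the upper bounds. We first extract memory allocations from an arbitrary scheme, and then convert them into a feasible $\mathbf q$.

Consider items with lengths $l_n>0$ and weights $z_n>0$. Place them as consecutive intervals starting at 0, in nonincreasing order of $z_n/l_n$, and spread each weight uniformly over its interval. The *tail function* $C(x)$ is the weight to the right of $x\ge0$. It is continuous, convex and nonincreasing. By the greedy solution of the fractional knapsack problem,
$$C(x)=\min\Big\{\sum_nz_ny_n:\ 0\le y_n\le1,\ \sum_nl_n(1-y_n)\le x\Big\}. \tag{7}$$

Fix $0<\eta\le1/4$ and set
$$\omega=\ln\frac1\eta,\qquad\delta=(1+\eta)R^*,\qquad\Delta=\frac{(1+\eta)\omega}{(1-\eta)^2}\,\delta,\qquad v_g=2^{-g}\frac{\Delta}{\eta}.$$
A file is *large* if $V_n>v_0$ and *small* otherwise. Note that $v_0\ge4\delta$. A small file has *class* $g(n)=g$ if $v_g/2<V_n\le v_g$. Sums over $g$ range over nonempty classes.

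**Lemma 5 (Converse Bound).** There are $m_k,M_k'\ge0$, depending only on the type of $k$, with $m_k+M_k'\le M_k$ and the following properties.

(a) Give the large files lengths $l_n=V_n-\delta$ and weights $p_nl_n$. Their tail function satisfies $\sum_kC_{\rm L}(m_k)\le\delta/\eta$.

(b) There are a set $\mathcal A$ of small files and numbers $r_g\ge1$ such that
$$\sum_{n\in\mathcal A}V_n+\sum_gr_gv_g+\sum_kC_{\rm S}(M_k')=O(R^*+v_0).$$
Here $C_{\rm S}$ is the tail function of the small files outside $\mathcal A$, with lengths $V_n/r_{g(n)}$ and weights $p_nV_n$.

*Proof:* See Appendix D. ∎

Part (a) suggests that each user should store a prefix of the large files in popularity order, omitting $\delta$ from each. The difficulty is that a user must treat all files of a bundle alike, whereas different users have different prefixes. We shorten each prefix at a small cost in load, and use the freed memory to complete the bundles that cross its end. Convexity of $C_{\rm L}$ then bounds the number of bundles by a telescoping sum.

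**Lemma 6 (Matching Caching Parameter).** There is a feasible $\mathbf q$ with
$$\frac{D(\mathbf q)}{R^*}\le\frac{(1+\eta)^2}{(1-\eta)^3}\min\{T,2\}\ln K+O_\eta(\beta).$$
If all files have equal size, the first term can be omitted.

*Proof:* See Appendix E. ∎

*Proof of the upper bounds in Theorems 1 and 2:* For Theorem 1, take $\eta=1/4$. For Theorem 2, note that $\beta\le\ln K/\ln\ln K$, and let $K\to\infty$ and then $\eta\to0$. ∎

## VI. Loss of the Low-Complexity Approximate Solution

The results above concern the best caching parameter. The low-complexity solution of [8, Problem 8] is instead a feasible minimizer $\mathbf q^\dagger$ of
$$\widetilde D_c(\mathbf q)=\mathbb E\sum_{\mathcal S\ne\emptyset}\frac1c\ln\sum_{k\in\mathcal S}\exp\big(c\,w_{d_k}(\mathcal S\setminus\{k\})\big).$$
Its additive loss is bounded by $O(2^K\ln K)/c$ in [8, Theorem 2]. The next theorem shows that an exponential dependence on $K$ is necessary. Minima are over feasible $\mathbf q$.

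**Theorem 3 (Loss Caused by Smoothing).** For every instance and every $c>0$, $D_0(\mathbf q^\dagger)\le K\min D_0$. Conversely, take one file of size $K$, $K$ files of size 1, uniform popularity, and all cache sizes equal to $3K/2$. If $0<c\le(4/3)^K/(6K^2)$, then every minimizer satisfies
$$D_0(\mathbf q^\dagger)\ge D(\mathbf q^\dagger)\ge K/16,\qquad\text{whereas}\qquad\min D_0\le1.$$

*Proof:* See Appendix F. ∎

The condition on $c$ refers to the unit in which the smallest file has size 1.

## VII. Conclusion

We determined how far the optimized average load of zero-padded decentralized coded caching can be from optimal. The factor is $\Theta(\min\{T,\ln K/\ln\ln K\})$ for equal file sizes and $(\min\{T,2\}+o(1))\ln K$ in general. Smoothing the objective can lose a factor of order $K$. The examples for Theorems 1 and 2 need very many users, most with nearly full caches, so they are consistent with the small numerical gaps in [8], [9]. We have not determined the leading constant in Theorem 1, and our upper bounds do not apply to arbitrary stationary points.

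## Appendix A: Proofs of Lemmas 1 and 2

For Lemma 1, files in $\mathcal A$ contribute only to singleton messages and are sent at most once. Bound each remaining maximum in (2) by a sum with one maximum for $\mathcal H$, one maximum for the covered requests in each bundle, and one term for each uncovered request.

For $n\in\mathcal H$ and $k\in\mathcal S$, we have $w_n(\mathcal S\setminus\{k\})\le\Delta K^{-(K-|\mathcal S|)}$. The sum over $\mathcal S$ is at most $\Delta(1+1/K)^K\le3\Delta$.

In a bundle, $Q(\mathcal S)=w_n(\mathcal S)/V_n$ is a probability distribution that does not depend on $n$. A covered pair with $k\in\mathcal S$ satisfies
$$w_n(\mathcal S\setminus\{k\})=V_nQ(\mathcal S)\frac{\epsilon_{\mathcal G}}{1-\epsilon_{\mathcal G}}.$$
Summing over $\mathcal S$ gives the third term of (5). The last term follows from (3).

For Lemma 2, the case $\tau=0$ is trivial. Otherwise, Markov's inequality gives $\Pr[\max_kX_k\le\tau]\ge\eta/(1+\eta)$. By independence,
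$$\frac{\tau}{1+\eta}\ge\sum_k\mathbb E\big[(X_k-\tau)^+\mathbf 1\{X_j\le\tau\ \forall j\ne k\}\big]\ge\frac{\eta}{1+\eta}\sum_k\mathbb E(X_k-\tau)^+.\qquad∎$$

## Appendix B: Proof of Lemma 3

Write $D_0=D_0(\mathbf q)$. By (3) and Lemma 2 with threshold $2D_0$,
$$\sum_k\sum_np_n\big((1-q_{k,n})V_n-2D_0\big)^+\le2D_0. \tag{8}$$
Hence the irregular files contribute at most $2N_{\rm irr}D_0+2D_0/(p_{\min}K_0)$ to the left side of (6). The files with $K_0\bar\epsilon_n<\eta^{-3}$ contribute at most the last term of (6).

It remains to treat regular files with $K_0\bar\epsilon_n\ge\eta^{-3}$. Fix a level $j$. For $1\le m\le K_0$, let
$$\mathfrak S_m=\{\mathcal S:\ \mathcal S\setminus\mathcal U\in\mathcal F_j,\ |\mathcal U\setminus\mathcal S|=m-1\}.$$
Let $D_j$ be the expected total length of the messages indexed by $\bigcup_m\mathfrak S_m$. The families $\mathcal F_j$ are disjoint, so $\sum_{j=1}^JD_j\le D_0$. Let $\tau_{\mathcal S}$ be $1+\eta$ times the expected length of message $\mathcal S$, and define
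$$t_m=\frac{K_0}{m}\sum_{\mathcal S\in\mathfrak S_m}\tau_{\mathcal S},\qquad E_{n,m}=\sum_{\mathcal S\in\mathfrak S_m}\sum_{k\in\mathcal S\cap\mathcal U}\big(w_n(\mathcal S\setminus\{k\})-\tau_{\mathcal S}\big)^+.$$
Put $G(x)=\sum_{m\ge x}t_m$ and $E_n=\sum_mE_{n,m}$. The definition of $t_m$, and Lemma 2 applied to each message, give
$$\int_0^\infty G(x)\,dx=(1+\eta)K_0D_j,\qquad\sum_np_nE_n\le\frac{1+\eta}{\eta}D_j. \tag{9}$$

Let $n$ be a remaining file of level $j$, and let $X_n$ count the strong users who miss a given bit of it. A set omitting $m$ strong users can be written in exactly $m$ ways as $\mathcal S\setminus\{k\}$ with $k\in\mathcal S\cap\mathcal U$. Regularity and the independence of the caches therefore give
$$(1-\eta)\,mV_n\Pr[X_n=m]\le\sum_{\mathcal S\in\mathfrak S_m}\sum_{k\in\mathcal S\cap\mathcal U}w_n(\mathcal S\setminus\{k\})\le mt_m+E_{n,m}.$$
Let $x_n=(1-\eta)K_0\bar\epsilon_n$. Since $\operatorname{Var}X_n\le\mathbb EX_n=K_0\bar\epsilon_n$, Chebyshev's inequality gives $\Pr[X_n\ge x_n]\ge1-\eta$. Dividing by $m$ and summing over $m\ge x_n$, we obtain
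$$(1-\eta)^2V_n\le G(x_n)+E_n/x_n.$$

By (9), the files with $E_n>\eta x_nV_n$ satisfy $\sum x_nV_n\le(1+\eta)D_j/(\eta^2p_{\min})$. Each of the others has $V_n\le G(x_n)/(1-3\eta)$. Since $G$ is nonincreasing, these other files satisfy
$$\sum x_nV_n=\int_0^\infty\sum_{n:\,x_n\ge x}V_n\,dx\le\frac{\kappa}{1-3\eta}\int_0^\infty G(x)\,dx=\frac{(1+\eta)\kappa K_0D_j}{1-3\eta}.$$
Divide by $(1-\eta)K_0$ and sum over $j$. Then (6) follows from
$$\frac{1+\eta}{(1-\eta)(1-3\eta)}\le\frac1{1-5\eta},\qquad\frac{1+\eta}{1-\eta}+2\eta^2\le2.\qquad∎$$

## Appendix C: Proof of Lemma 4

**Part (a).** We have $\rho^{1-j}/2\le P_j\le\rho^{1-j}$ and $K_0\ge K/2$.

To bound $R^*$, let each weak user with cache size $jN_0$ store levels $1,\dots,j$ and receive other files by unicast. Let each strong user store a random fraction $1-J^{-5}$ of every file, and apply zero-padded delivery to the strong users alone. By Lemma 1,
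$$R^*\le\frac{J^{-5}}{1-J^{-5}}+\sum_{j<J}\rho^{j-1}\cdot2\rho^{-j}\le4J^{-5}.$$

To bound $D_0$, we may assume $D_0\le J^{-4}$. By (8), for each $j<J$ some user $k_j$ with cache size $jN_0$ satisfies
$$\sum_np_n(1-q_{k_j,n}-2D_0)^+\le2D_0\rho^{1-j}.$$
Files in levels $1,\dots,j$ have $p_n\ge\rho^{1-j}/(2N_0)$. Hence this user misses at most $(2j+4)D_0N_0\le4JD_0N_0$ from these levels. By (1), it stores at most the same amount from the later levels.

Let $\mathcal F_i$ consist of the sets of weak users that contain $k_j$ exactly when $j\ge i$, and take $\eta=1/10$. By the union bound, an irregular file $n$ of level $i$ has
$$\sum_{j\ge i}(1-q_{k_j,n})+\sum_{j<i}q_{k_j,n}>\frac1{10}.$$
Thus $N_{\rm irr}\le80J^2D_0N_0\le80N_0/J^2$. Moreover, $\kappa=N_0$, $p_{\min}K_0\ge\rho/(4N_0)$ and $\sum_n\bar\epsilon_n\ge J^{-4}N_0$. Lemma 3 gives
$$J^{-4}\le\left(2+\frac{160}{J^2}+\frac{800}{J^6}\right)D_0+\frac{2000J}{K}\le\frac52D_0+\frac{J^{-4}}6.$$
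Hence $D_0\ge J^{-4}/3$.

**Part (b).** All file sizes lie in $[\ell^4,K/\ell^6]$.

To bound $R^*$, let each strong user store a random fraction $1-\ell^{-4}$ of the first $\ell^4$ units of each file, and all the remaining units. By Lemma 1, the strong users can be served with load at most $1/(1-\ell^{-4})$. The weak user, if present, stores level 1 and is served by unicast with average load at most $P_2K/\ell^6=\ell^{-2}$.

To bound $D_0$, we may assume $D_0\le2\ell$. Take $\eta=1/\ell$. Summing a geometric series shows that $\kappa=N_0/\Lambda+1$ is valid. Also, $p_{\min}K_0\ge\ell^4/(2N_0)$.

If $J=1$, take $\mathcal F_1=\{\emptyset\}$, so that every file is regular. If $J=2$, let $k$ be the weak user, $\mathcal F_1=\{\{k\}\}$ and $\mathcal F_2=\{\emptyset\}$. By (3), this user misses at most $2N_0D_0\le4\ell N_0$ from level 1. By (1), it stores at most that amount from level 2. Each irregular file accounts for more than $\eta\ell^4=\ell^3$ of these two amounts, so $N_{\rm irr}\le8N_0/\ell^2$.

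In both cases, Lemma 3 gives
$$JN_0\le\frac{\kappa D_0}{1-5/\ell}+\frac{44N_0}{\ell}.$$
Since $N_0/\kappa\ge\Lambda-1$, we obtain $D_0\ge J\Lambda-O(1)$. ∎

## Appendix D: Proof of Lemma 5

The proof uses successive conditioning as in [11], [12], and a comparison of entropies of cache subsets in the spirit of [13]. The final rounding is the filtering method of [14].

Take a sequence of schemes whose loads tend to $R^*$ and whose error probabilities vanish. Symmetrize each by splitting the files into equal parts and applying a different type-preserving permutation of the users to each part. Condition on any shared randomness, and pass to a subsequence along which all normalized joint entropies converge.

We write $H$ and $I$ for the limits. They obey the Shannon inequalities, and the files are independent with $H(W_n)=V_n$. Using Fano's inequality,
$$H(Z_k)\le M_k,\qquad\mathbb E\,H(Y_{\mathbf d})\le R^*,\qquad H(W_{d_k}\mid Z_k,Y_{\mathbf d})=0.$$
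An entropy indexed by a random demand or user set is always evaluated at a fixed value of that index and then averaged.

### 1) Large files

Order the large files arbitrarily. Let $\delta_{k,n}$ be the entropy of $W_n$ given $Z_k$ and the earlier large files, and put $\delta_{k,n}=0$ for small files. Let $M_k'$ be the entropy of $Z_k$ given all large files. The chain rule and decodability give
$$\sum_{n\text{ large}}(V_n-\delta_{k,n})+M_k'\le M_k,\qquad H(Y_{\mathbf d})\ge\max_k\delta_{k,d_k}.$$
Set $m_k=\sum_{n\text{ large}}(V_n-\max\{\delta,\delta_{k,n}\})$. Then $m_k+M_k'\le M_k$, and both numbers depend only on the type. Taking $y_n=(\delta_{k,n}-\delta)^+/l_n$ in (7) and applying Lemma 2 gives
$$\sum_kC_{\rm L}(m_k)\le\sum_k\sum_np_n(\delta_{k,n}-\delta)^+\le\delta/\eta.$$
This proves (a).

### 2) An inequality for small files

Fix prices $\nu_k>0$. We process the small files in nonincreasing order of size, assigning to each a value $\alpha_n\in\{1,\frac12,\frac14,\dots\}$ and numbers $x_{k,n}\ge0$.

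User $k$ is *full at* $\sigma$ if the sum of $x_{k,m}$ over the processed files with $\alpha_m=\sigma$ is at least $\nu_k/\sigma$. Let $\alpha_n$ be the largest value $\sigma$ with
$$\sum_{k\text{ not full at }\sigma}\min\{p_n,\nu_k\}\ge\sigma. \tag{10}$$
All sufficiently small $\sigma$ satisfy (10). Choose $x_{k,n}\le\min\{p_n,\nu_k\}$, supported on the users not full at $\alpha_n$, with $\sum_kx_{k,n}=\alpha_n$.

The total assigned to user $k$ at value $\sigma$ never exceeds $\nu_k/\sigma+\nu_k\le2\nu_k/\sigma$. Therefore
$$\sum_{n:\,\alpha_n\ge\sigma}x_{k,n}\le\pi_k(\sigma)\triangleq\min\{1,4\nu_k/\sigma\}. \tag{11}$$
We claim that
$$\sum_n\alpha_nV_n\le4R^*+8\sum_k\nu_kM_k'. \tag{12}$$

To prove (12), number the small files in nonincreasing order of $\alpha_n$. Let $W_{<n}$ consist of all large files and the small files before $n$.

For each user $k$, label consecutive intervals of lengths $x_{k,1},x_{k,2},\dots$ at the start of $[0,1]$ with the corresponding files. Label the rest so that every file $n$ has total length $p_n$. Let $U_k$ be independent uniform points in $[0,1]$, and let $d_k$ be the label at $U_k$. Then $\mathbf d$ has the required distribution. Put
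$$\mathcal S(\sigma)=\{k:U_k\le\pi_k(\sigma)\},\qquad\mathcal S_n=\mathcal S(\alpha_n).$$

The interval $[0,\pi_k(\sigma/2)]$ is a union of two intervals of length $\pi_k(\sigma)$. Hence $\mathcal S(\sigma/2)$ is a union of two sets, each distributed as $\mathcal S(\sigma)$. By subadditivity, the function $f_n(\sigma)=\sigma\,\mathbb E\,H(Z_{\mathcal S(\sigma)}\mid W_{<n})$ satisfies $f_n(\sigma/2)\le f_n(\sigma)$. Telescoping gives
$$\sum_n\alpha_n\mathbb E\,I(W_n;Z_{\mathcal S_n}\mid W_{<n})=\sum_n\big(f_n(\alpha_n)-f_{n+1}(\alpha_n)\big)\le f_1(1)\le4\sum_k\nu_kM_k'. \tag{13}$$
The sets $\mathcal S_n$ increase with $n$, so another telescoping sum gives
$$H(Y_{\mathbf d})\ge\sum_nI(Y_{\mathbf d};W_n\mid Z_{\mathcal S_n},W_{<n})\ge\sum_n\mathbf 1\{\exists k\in\mathcal S_n:d_k=n\}\,H(W_n\mid Z_{\mathcal S_n},W_{<n}). \tag{14}$$

Let $\xi_n=\sum_{k\in\mathcal S_n}x_{k,n}/\pi_k(\alpha_n)$ and $\phi_n=\min\{\xi_n,\alpha_n\}$. By (11), conditionally on $\mathcal S_n$, the event in (14) has probability at least $1-e^{-\xi_n}\ge\phi_n/2$.

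The variable $\xi_n$ has mean $\alpha_n$. It is a sum of independent terms in $[0,\alpha_n]$, because $x_{k,n}\le\min\{\alpha_n,\nu_k\}$. Thus $\mathbb E\xi_n^2\le2\alpha_n^2$, and
$$\mathbb E\phi_n\ge\mathbb E\big[\xi_n-\xi_n^2/(4\alpha_n)\big]\ge\alpha_n/2.$$
The mutual information in (13) and the conditional entropy in (14) add up to $V_n$. Adding (13) to twice the expectation of (14) therefore gives
$$2R^*+4\sum_k\nu_kM_k'\ge\sum_nV_n\mathbb E\phi_n,$$
which proves (12).

### 3) From prices to an allocation

A *plan* consists of sets $\mathcal A,\mathcal Y_1,\dots,\mathcal Y_K$ of small files and integers $1\le r_g\le N$. Define
$$\mathrm{cost}=\sum_{n\in\mathcal A}V_n+\sum_gr_gv_g+\sum_k\sum_{n\in\mathcal Y_k}p_nV_n,\qquad\mathrm{mem}_k=\sum_{\substack{n\text{ small}\\ n\notin\mathcal A\cup\mathcal Y_k}}\frac{V_n}{r_{g(n)}}.$$
Given the prices, take $\mathcal A=\{n:\alpha_n=1\}$ and $r_g=\lceil\sum_{g(m)\le g}\alpha_m\rceil$. Put $n\notin\mathcal A$ in $\mathcal Y_k$ when $p_n\le\nu_k/r_{g(n)}$. Since the $v_g$ are geometric,
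$$\sum_gr_gv_g\le2v_0+4\sum_n\alpha_nV_n.$$

If $n\notin\mathcal A$, then (10) failed at $\sigma=2\alpha_n$. The users full at $\sigma$ at that moment satisfy $\sum\nu_k/\sigma\le r_{g(n)}$, since their assignments came from files processed earlier. Treating full and nonfull users separately gives
$$\sum_k\min\{p_n,\nu_k/r_{g(n)}\}\le2\sigma=4\alpha_n.$$
Together with (12), this yields
$$\mathrm{cost}+\sum_k\nu_k\,\mathrm{mem}_k\le2v_0+8\sum_n\alpha_nV_n\le2v_0+32R^*+64\sum_k\nu_kM_k'.$$

There are finitely many plans, so by continuity a plan meeting the last bound also exists for all nonnegative prices. Linear programming duality then gives a random plan with $\mathbb E\,\mathrm{cost}\le2v_0+32R^*$ and $\mathbb E\,\mathrm{mem}_k\le64M_k'$ for all $k$.

Let $\mathcal A^*$ and $\mathcal Y_k^*$ contain the files that lie in the corresponding random set with probability at least $1/4$. Let $r_g^*=1024\,\mathbb Er_g$. The cost of these choices is at most $1024\,\mathbb E\,\mathrm{cost}$.

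If $n\notin\mathcal A^*\cup\mathcal Y_k^*$, then with probability at least $1/4$ we have both $n\notin\mathcal A\cup\mathcal Y_k$ and $r_{g(n)}\le4\mathbb Er_{g(n)}$. Such a file contributes at least $64V_n/r^*_{g(n)}$ to $\mathbb E\,\mathrm{mem}_k$. Hence the starred choices use memory at most $M_k'$. Taking $y_n=\mathbf 1\{n\in\mathcal Y_k^*\}$ in (7) proves (b). ∎

## Appendix E: Proof of Lemma 6

We place the small files in memory $M_k'$ and the large files in memory $m_k$, and add their contributions to (5).

### 1) Blocks of users

Let $C$ be a tail function, and let $x_k\ge0$ depend only on the type of $k$. Order the users by nondecreasing $x_k$, keeping types together. We divide them into $B=O(\beta)$ consecutive *blocks*, each a union of types, such that
$$\sum_{b=1}^Bu_bC(\bar x_b)\le O(\beta)\sum_kC(x_k). \tag{15}$$
Here $u_b$ is the number of users in blocks $1,\dots,b$, and $\bar x_b$ is the least $x_k$ in block $b$.

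If $\beta=T$, use the types as blocks. Each term on the left of (15) is then at most $\sum_kC(x_k)$.

Otherwise, let $\lambda=\lceil\sqrt{\ln K}\rceil=O(\beta)$, and start a block at every type containing one of the users $1,\lambda,\lambda^2,\dots$. Then $B\le1+2\beta$. If $\lambda^j$ is the last such user in block $b$, then $u_b<\lambda^{j+1}$ and $\bar x_b=x_{\lambda^j}$. Monotonicity gives $\sum_j\lambda^jC(x_{\lambda^j})\le2\sum_kC(x_k)$, and (15) follows.

### 2) Small files

Form blocks for $C_{\rm S}$ and $x_k=M_k'$. Nobody stores $\mathcal A$. Each user in block $b$ stores a fraction $1/(2r_{g(n)})$ of every file whose interval has midpoint at most $\bar x_b$. This uses memory at most $\bar x_b$, and the skipped files have total weight at most $2C_{\rm S}(\bar x_b)$.

The stored files of class $g$ form at most $B$ bundles, according to the first block that stores them. Each has $1-\epsilon_{\mathcal G}=1/(2r_g)$ and contributes at most $2r_gv_g$. By (15) and Lemma 5(b), the small files contribute $O_\eta(\beta)R^*$ to (5).

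### 3) Prefixes of the large files

Form new blocks for $C=C_{\rm L}$ and $x_k=m_k$, with least values $\bar m_b$. Put $\chi_b=1+u_bC(\bar m_b)/\delta$. By (15) and Lemma 5(a),
$$\sum_b\chi_b=O_\eta(\beta). \tag{16}$$
Let $a_b$ be the least $a\ge0$ with
$$C(a)\le C(\bar m_b)+\delta/u_b=\chi_b\delta/u_b.$$
Put $a_0=0$ and $s_b=\bar m_b-a_b$. The $a_b$ are nondecreasing and $s_b\ge0$. Block $b$ will store roughly the prefix $[0,a_b]$, with spare memory $s_b$.

If $a_b>0$, then $C(a_b)-C(\bar m_b)=\delta/u_b$, so $s_b>0$. If also $b\ge2$, convexity gives
$$\frac{C(a_{b-1})-C(\bar m_b)}{\bar m_b-a_{b-1}}\ge\frac{\delta}{u_bs_b}.$$
With $\gamma_b=\chi_{b-1}u_b/u_{b-1}\ge1$, it follows that
$$\max\{a_b-a_{b-1},\ s_{b-1}\}\le\bar m_b-a_{b-1}\le\gamma_bs_b. \tag{17}$$

A large file is *split* if some $a_b$ lies in the interior of its interval. There are at most $B$ split files. *Segment* $b$ consists of the files whose intervals lie in $[a_{b-1},a_b]$. Let $n_b$ be the number of files in segments $1,\dots,b$, and call $b$ *tight* if $\delta n_b>s_b/2$.

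Set $b_1=1$. Given $b_{i-1}$, let $b_i$ be the least tight $b>b_{i-1}$ with $n_b>(1+\eta)n_{b_{i-1}}$, and stop if there is none. *Chunk* 1 is segment 1. For $i\ge2$, chunk $i$ consists of the $B_i=b_i-b_{i-1}$ segments $b_{i-1}+1,\dots,b_i$.

Let $N_i$ be the number of files in chunk $i$. For $i\ge2$, we have $N_i\ge\eta n_{b_i}/2>0$, and we put $h_i=N_i/B_i$.

### 4) Omitted fractions

We assign to each file in a segment an omitted fraction $\epsilon_n$, and call $\epsilon_nV_n$ its *saving*.

- Files in chunk 1 with $V_n\ge K\Delta$ form $\mathcal H$ and have $\epsilon_n=\Delta/V_n$.
- In chunk $i\ge2$, a file of segment $b$ is *oversized* if $V_n>2\gamma_bs_b/(\eta h_i)$. Oversized files, and files in segments after the last chunk, have $\epsilon_n=0$.
- Every other file in a chunk gets a *label* $v(n)$, the least point of the grid $\{e^{\theta+j\omega}:j\in\mathbb Z\}$ that is at least $V_n$. We set $\epsilon_n=\Delta/v(n)\le\eta$. The shift $\theta$ is chosen separately for each chunk.

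Since $l_n\ge V_n/2$, (17) shows that a segment of chunk $i\ge2$ has at most $\eta h_i$ oversized files. The chunk therefore has at most $\eta N_i$ of them.

For $\theta$ uniform on $[0,\omega)$, the expected saving of a labeled file is
$$\Delta\frac{1-\eta}{\omega}=\frac{1+\eta}{1-\eta}\,\delta.$$
A file in $\mathcal H$ saves at least this much. We can thus fix the shifts so that, for every $i$,
$$\sum_{n\in\text{chunk }i}\epsilon_nV_n\ge(1+\eta)\delta N_i. \tag{18}$$

### 5) Bundles

In chunk 1, the files with the same label form one bundle. The labels lie in $[\Delta/\eta,K\Delta/\eta]$, so there are at most $1+(\ln K)/\omega$ such bundles.

In chunk $i\ge2$, an index $b_{i-1}<b\le b_i$ is *open* for label $v$ if $b<b_i$ and $v\le s_b/(4h_i)$, and *closed* otherwise. List the files of the chunk with label $v$ from left to right, and cut the list into *runs* at every closed $a_b$. Cut each run into consecutive bundles of $\lceil h_i\rceil$ files and at most one shorter bundle. In all chunks, a bundle with label $v$ has $\epsilon_{\mathcal G}=\Delta/v$.

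Chunk $i\ge2$ has at most $B_i$ bundles of full length, so it remains to count the nonempty runs. Consider one with label $v$ that ends at the closed index $b$. Then $a_b>0$, and
$$v\le\frac{2\gamma_bs_b}{\eta^2h_i}. \tag{19}$$
Indeed, if the run has a file in segment $b$, that file is not oversized and $v<V_n/\eta$. Otherwise, $b-1$ is open for $v$, and (19) follows from (17).

If $b<b_i$, closedness gives $v>s_b/(4h_i)$. If $b=b_i$, tightness gives
$$v>\delta>\frac{s_b}{2n_b}\ge\frac{\eta s_b}{4h_iB_i}.$$
Each pair $(v,b)$ identifies at most one run. Hence at most $1+\omega^{-1}\ln(8\gamma_b/\eta^2)$ nonempty runs end at $b$, with at most $\omega^{-1}\ln(B_i/\eta)$ more when $b=b_i$.

The ratios $u_b/u_{b-1}$ telescope, so
$$\sum_{b\ge2}\ln\gamma_b\le\ln(K/u_1)+\sum_b\chi_b.$$
By (16) and $\sum_{i\ge2}B_i\le B$, the number of labeled bundles is at most
$$\frac{\ln K+\ln(K/u_1)}{\omega}+O_\eta(\beta). \tag{20}$$
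If all files have equal size, each chunk has at most one label. There are then at most $B$ runs and $O(B)$ labeled bundles.

Finally, each split file is a bundle by itself, with $\epsilon_{\mathcal G}=2\delta/V_n\le1/2$.

### 6) Placement and memory

A user in block $b$ stores a fraction $1-\epsilon_n$ of every file in segments $1,\dots,b$, and of every file in a labeled bundle that meets these segments. Of a split file, it stores the amount $\min\{y,V_n-2\delta\}$, where $y$ is the length of the file's interval to the left of $a_b$. It stores no other large file. Every user thus treats all files of a bundle alike.

A labeled bundle that crosses $a_b$ lies in some chunk $i\ge2$, and $b$ is open for its label. There is at most one such bundle per label, with fewer than $h_i$ files to the right of $a_b$. The labels are geometric, so all these files together have size at most
$$h_i\cdot\frac{s_b}{4h_i}\cdot\frac1{1-\eta}\le\frac{s_b}2.$$
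The memory used is therefore at most
$$a_b+\frac{s_b}2+\delta n_b-\sum_{n\in\text{segments }1,\dots,b}\epsilon_nV_n. \tag{21}$$

If $b$ is not tight, then $\delta n_b\le s_b/2$. If $b$ is tight, take the largest $i$ with $b_i\le b$. Then $n_b\le(1+\eta)n_{b_i}$, and by (18) the sum in (21) is at least $\delta n_b$. In both cases, (21) is at most $a_b+s_b=\bar m_b\le m_k$. Since blocks are unions of types, the complete parameter $\mathbf q$ is feasible.

### 7) Load

An unsplit file that block $b$ does not store lies to the right of $a_b$ and has $V_n\le2l_n$. If a split file is uncovered for block $b$, the length $y'$ of its interval to the right of $a_b$ exceeds $\delta$, and the missing amount is $y'+\delta\le2y'$. Files stored in full contribute nothing. Hence the uncovered pairs contribute at most
$$2\sum_bu_bC(a_b)\le2\delta\sum_b\chi_b=O_\eta(\beta)R^*.$$

The set $\mathcal H$ contributes $3\Delta$, and each split bundle contributes at most $4\delta$. Each labeled bundle contributes at most
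$$\frac{\Delta}{1-\eta}=\omega\,\frac{(1+\eta)^2}{(1-\eta)^3}R^*.$$
Multiplying by (20), and noting that $u_1=K$ when $T=1$, proves the general bound. For equal file sizes, multiply by $O(B)$ instead. ∎

## Appendix F: Proof of Theorem 3

Let $\Phi$ be obtained from (2) by replacing each maximum by an arithmetic mean. A bound of this form is used for XOR delivery in [15]. Let $\Psi=\widetilde D_c-c^{-1}\sum_{\mathcal S\ne\emptyset}\ln|\mathcal S|$, which has the same minimizers as $\widetilde D_c$. Term by term, using Jensen's inequality for the first step,
$$\Phi\le\Psi\le D_0\le K\Phi.$$
Therefore $D_0(\mathbf q^\dagger)\le K\Psi(\mathbf q^\dagger)\le K\min D_0$.

In the given instance there is one type, so $q_{k,n}=q_n$. Let file 1 have size $K$. Taking $q_1=1$ and all other $q_n=1/2$ gives $D_0=D\le1$ by Lemma 1.

The binomial theorem gives
$$\Phi(\mathbf q)=\frac1{K+1}\sum_nV_nf(q_n),\qquad f(q)=\sum_{i=1}^K(1-q)^i.$$
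Let $\mathbf q^\circ$ have all entries $3/4$. We have $f''\ge2$ and $f'(3/4)<0$, and every feasible $\mathbf q$ has $\sum_nV_n(q_n-3/4)\le0$. Hence
$$\Phi(\mathbf q)\ge\Phi(\mathbf q^\circ)+\frac{K}{K+1}\left(q_1-\frac34\right)^2. \tag{22}$$

At $\mathbf q^\circ$, every message has length at most $K(3/4)^K$, and the expected total length is at most $K/3$ by Lemma 1. By Hoeffding's lemma, numbers $y_1,\dots,y_s\in[0,L]$ satisfy
$$\frac1c\ln\Big(\frac1s\sum_ie^{cy_i}\Big)\le\frac1s\sum_iy_i+\frac{cL^2}{8}.$$
Applying this to each message gives
$$\Phi(\mathbf q^\dagger)\le\Psi(\mathbf q^\dagger)\le\Psi(\mathbf q^\circ)\le\Phi(\mathbf q^\circ)+\frac{cK^2(3/4)^K}{24}\le\Phi(\mathbf q^\circ)+\frac1{144}.$$
By (22), $q_1^\dagger\le7/8$. File 1 is requested with probability $1-(K/(K+1))^K\ge1/2$, and the load is then at least $K/8$. Thus $D(\mathbf q^\dagger)\ge K/16$. ∎
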